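# Exact Decentralized Learning with Unreliable Agents: Each Fault Costs Two Rounds of ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents minimizes a sum of smooth, strongly convex costs by ADMM, while an adversary replaces some local updates and messages by arbitrary vectors. Every agent may be affected. We show that convergence to the exact optimum, at the error-free speed, requires no bound on the size of these errors. We propose RETRACE, a local variant of ADMM that reaches accuracy $\varepsilon$ on any connected graph in $2F+O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ rounds. Here $F$ is the unknown number of faults, and $\kappa$ and $\chi$ are the condition numbers of the costs and of the network. The price of two rounds per fault is optimal. We also find two sharp thresholds, valid for all algorithms. If agent $i$ may err in a fraction $\rho_i$ of the rounds, then exact convergence is possible if and only if $\max_i\rho_i<1/2$, and linear convergence is possible if and only if $\sum_i\rho_i<1/2$. Finally, we treat simultaneous faults, random faults and nonsmooth convex costs.

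## 1 Introduction

In decentralized learning, $n$ agents hold private costs $f_1,\dots,f_n$ and exchange messages with their neighbors in order to find
$$x^*=\arg\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x).\tag{1}$$
The alternating direction method of multipliers (ADMM) solves this problem at a linear rate when the costs are smooth and strongly convex [2].

Li, Kailkhura, Goldhahn, Ray and Varshney [1] asked what happens when noise, failures or attacks add arbitrary errors to the local updates. Under a spectral condition on the network, they prove convergence to a neighborhood of $x^*$ whose radius grows with the errors. They obtain $x^*$ itself when the errors decay geometrically or are dominated by the error of the multipliers. They also propose a thresholding scheme, ROAD, with an $O(1/T)$ bound on the objective.

This leaves two basic questions. Which errors can be tolerated without giving up the exact optimum? How much time must they cost? We answer both in terms of how often the errors occur.

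**Related work.** Other analyses of inexact ADMM assume summable errors [3] or additive noise [4]. Byzantine-robust gossip [5, 6] defends against a fixed set of attackers and, for heterogeneous costs, reaches a neighborhood of the optimum of the remaining agents.

Two works are closer to our setting. Turan et al. [7] let every agent fail according to a Markov chain and, using a server, obtain linear convergence to a neighborhood. Stoyanov and Webster [8] protect a centralized fixed-point iteration against random hardware faults by rejecting large steps. For a single corrupted subgradient oracle, Paes Leme et al. [9] obtain regret that is additive in the corruption and linear in the dimension. Interactive coding [10–12] protects a protocol against corrupted links, but it assumes that local computations are correct.

We borrow several ideas. Rewinding, and measuring progress as correct steps minus incorrect steps, come from interactive coding [10] and noisy search [13]. Cancelling contradictory pairs is the idea of the Boyer–Moore vote [14], and polynomial fingerprints go back to [15]. Munsing and Moura [16] use convexity to detect attacks on ADMM. Analyzing ADMM through a quadratic constraint on the gradient follows [17].

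**Contributions.** A wrong update cannot be recognized in isolation, because the only source of the right value is the same unreliable solver. We show that it need not be recognized. If each agent's consecutive updates pass one local inequality, then ADMM is accurate at every error-free iteration, whatever happened before (Theorem 1). If the inequality fails, one of the two updates is wrong, and both can be discarded.

RETRACE performs these retractions without global coordination and over unreliable links. It loses two rounds per fault, whatever the size, diameter or conditioning of the problem (Theorem 4). Theorems 2 and 3 give lower bounds for general algorithms, and Corollary 1 gives the two thresholds. To our knowledge, these are the first guarantees of exact linear convergence for decentralized optimization in which unbounded adversarial errors may hit every agent's computations in a constant fraction of the rounds.

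## 2 Problem Formulation

### 2.1 Decentralized Learning with ADMM

The $n\ge2$ agents form a connected undirected graph of diameter $D$. Let $W$ be a weighted Laplacian of this graph whose nonzero eigenvalues lie in $[1/\chi,1]$, and put $P=2I-W$. These matrices act blockwise on vectors in $(\mathbb R^d)^n$.

For a penalty $c>0$, the *local solver* of agent $i$ is
$$J_i(v)=\arg\min_x\ f_i(x)+c\|x\|^2-\langle v,x\rangle .$$
Starting from $z^0=\alpha^0=0$, the iteration is
$$v^k=cPz^{k-1}-\alpha^{k-1},\qquad z_i^k=J_i(v_i^k)+e_i^k,\qquad \alpha^k=\alpha^{k-1}+cWz^k.\tag{2}$$
With $e^k=0$, this is the decentralized ADMM of [2], with self-loops that equalize the weighted degrees. With arbitrary $e^k$, it is the error model of [1].

Any sequence satisfying (2) is called a *run*, and we set $v^0=0$. The input $v_i^k$ depends only on the values with index below $k$ at agent $i$ and its neighbors.

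### 2.2 Decentralized ADMM with Unreliable Agents

In each round, every agent sends one message to each neighbor and then calls its solver at most once. An adversary, who knows the costs and the whole past, may alter any solver output and any message. Memory and the vector arithmetic outside the solver are reliable, as the multiplier update is in [1].

To allow small persistent errors, we fix tolerances $\delta_0\ge\delta_1\ge\dots\ge0$.

**Definition 1.** A *fault* is an altered message, or a solver output in round $t$ whose error has norm greater than $\delta_t$. We write $F_T$ for the total number of faults in rounds $1,\dots,T$.

The agents do not know $F_T$. Their target is the minimizer of the full sum (1).

### 2.3 Problem Assumptions

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$, and $\|\nabla f_i(0)\|\le G$.

The agents know $\mu,L,G,\chi,n$ and $D$. With $\kappa=L/\mu$, we use
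$$\theta=\frac1{\sqrt{2\kappa\chi}},\qquad c=\frac{\mu}{4\theta},\qquad q=1-\frac\theta8,\qquad a+b=\frac1{2c+\mu},\qquad a-b=\frac1{2c+L}.$$
We require $\delta_0\ge G/(2c)$ and define
$$\sigma_0=\delta_0,\qquad \sigma_k=q\sigma_{k-1}+(1-q)\delta_{k-1}.$$
By induction, $\sigma_k$ is nonincreasing and $\sigma_k\ge\delta_{k-1}$.

The *exact setting* is $\delta_0=G/(2c)$ and $\delta_t=0$ for $t\ge1$. There every nonzero error is a fault, and $\sigma_k=q^{k-1}\delta_0$ for $k\ge1$. Theorems 1 and 4 allow general tolerances. The other results use the exact setting.

## 3 Convergence Analysis

All proofs are in the supplementary materials.

### 3.1 Consistent Runs

**Definition 2.** A run is *consistent* if, for all $i$ and all $k\ge1$,
$$\big\|z_i^k-z_i^{k-1}-a(v_i^k-v_i^{k-1})\big\|\le b\,\|v_i^k-v_i^{k-1}\|+2\delta_{k-1}.\tag{3}$$

Agent $i$ can check (3) by itself. The test asks whether its last two outputs could have come from some $\mu$-strongly convex, $L$-smooth cost.

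**Theorem 1.** Every consistent run satisfies, for all $i$ and $k\ge1$,
$$\|z_i^k-z_i^{k-1}\|\le 40\sqrt n\,\sigma_k/\theta.\tag{4}$$
If, at some iteration $k\ge1$, every agent $j$ has $\|e_j^k\|\le\delta_k$, then for all $i$
$$\|z_i^k-x^*\|\le480\sqrt n\,\sigma_k/\theta^2.\tag{5}$$

Bound (5) makes no further assumption on the earlier errors. Errors that escape the test therefore do not accumulate and never have to be corrected.

### 3.2 Limits for Arbitrary Algorithms

For the lower bounds we give the algorithm more power. Links are reliable and messages are unrestricted. In each round, agent $i$ may choose any $v$ and $\lambda\ge0$ and ask for
$$x=(I+\lambda\nabla f_i)^{-1}(v),\qquad f_i(x),\qquad\nabla f_i(x).$$
This includes gradient queries, proximal queries and $J_i$. A wrong answer is one fault.

Let $R(T,F)$ be the least worst-case value of $\max_i\|\hat x_i-x^*\|$ that a deterministic algorithm can achieve with $T$ rounds and at most $F$ faults, where $\hat x_i$ is the output of agent $i$.

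**Theorem 2.** On every graph, $R(T+2F,F)\ge R(T+D,0)/(2n)$.

Thus $F$ faults can cancel $2F$ rounds of any such algorithm, up to terms that do not grow with $T$ or $F$.

We say that agent $i$ has *fault rate at most $\rho_i$* if its solver commits at most $(\rho_i+o(1))T$ faults in the first $T$ rounds.

**Theorem 3.** Fix a graph, rates $\rho_1,\dots,\rho_n$ and an algorithm, possibly randomized.

1. If $\max_i\rho_i\ge1/2$, there are costs and faults within these rates for which the algorithm fails to converge to $x^*$ with probability at least $1/2$.
2. If $\sum_i\rho_i\ge1/2$ and $d\ge2$, there are costs, an adversary and a constant $C$ such that, almost surely, the rates are respected and
$$\|\hat x_i^T-x^*\|\ge\exp(-C\log^3T)\quad\text{for all $i$ and all large $T$.}$$

In the second part the agents are attacked in turn. Each is made useless for a long period by lying during only half of that period.

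## 4 Robust Decentralized ADMM Algorithm (RETRACE)

Theorem 1 suggests discarding both outputs whenever (3) fails. The difficulty is that the older output has already been used by other agents. Its retraction must spread through the network while the computation continues, and the retraction messages may themselves be corrupted.

Agent $i$ keeps a stack of records at *levels* $0,\dots,h_i$. Initially $h_i=0$, and record $0$ is $(v_i^0,z_i^0)=(0,0)$. Record $k\ge1$ holds $v_i^k$, $z_i^k$ and a copy $z_{ij}^{k-1}$ of the preceding value of each neighbor $j$. Put
$$M=2000\sqrt n\,(\kappa\chi+D^2).$$

> **Algorithm 1: RETRACE, one round at agent $i$.**
>
> Send $(z_i^0,\dots,z_i^{h_i})$ to the neighbors and receive their lists. The last index of a list is its *height*. Read a malformed message as $(0)$. Apply the first rule that fits.
>
> **R1.** If some list has height at least $h_i+3$, wait.
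>
> **R2.** If, for some $j$, the stored copies $(z_{ij}^0,\dots,z_{ij}^{h_i-1})$ are not a prefix of the list from $j$, delete the top record.
>
> **R3.** If some list has height less than $h_i$, wait.
>
> **R4.** Put $k=h_i+1$ and copy entry $k-1$ of each list. Compute $v_i^k$ by (2), using the copies as the neighbors' values. Call the solver to get $z_i^k$. If (3) holds, push the new record. Otherwise discard it and, if $h_i\ge1$, delete the top record as well.
>
> **Output.** Levels $1\le k<l\le h_i$ *conflict* if $\|z_i^k-z_i^l\|>M\sigma_k$. Cross out conflicting pairs, one pair at a time, until none remains. Report $\hat x_i=z_i^l$ for the highest remaining level $l$, or $0$ if there is none. This does not change the stack.

Without faults, RETRACE performs exactly one ADMM iteration per round.

**Theorem 4.** Under Assumption 1, for every adversary and every $T>2F_T$, all agents satisfy
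$$\|\hat x_i^T-x^*\|\le2M\,\sigma_{T-2F_T}.$$
In the exact setting, the error is therefore at most $\varepsilon\le G/\mu$ as soon as
$$T\ \ge\ 2F_T+1+12\sqrt{\kappa\chi}\,\ln\frac{4MG}{\mu\varepsilon}.\tag{6}$$

The network only needs to be connected. The term $2F_T$ is unavoidable by Theorem 2. As $\varepsilon\to0$, the last term has the order of the lower bound of Scaman et al. [18] for black-box first-order methods with no faults.

Large and small errors can occur together. If $\delta_t=\delta$ for all $t\ge1$, the error is at most $2M(\delta+q^{T-2F_T-1}\delta_0)$. Only the small errors contribute to the limiting neighborhood, and the large ones only cause delay.

**Remark 1 (short messages).** It suffices for agent $j$ to send $h_j$, its last three values, a fresh uniform $\omega\in[0,1]$, and $\sum_{k\le h_j-3}\omega^kz_j^k$. If $h_j\ge h_i+3$ or $h_j\le h_i-2$, the receiver needs only the height. Otherwise it evaluates the same polynomial on its copies and compares the remaining entries directly. The entry it needs next, if present, is among the last three. Distinct polynomials agree at finitely many points, so an unaltered short message almost surely has the effect of the full list. Theorem 4 thus holds almost surely with four vectors and two scalars per message.

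**Remark 2 (many altered messages).** Theorem 4 remains true if at most two altered messages per round are counted in $F_T$. Corrupting every link of the network in one round costs at most four rounds.

**Corollary 1 (two thresholds).** Let $d\ge2$, let the links be reliable, and let the agents have fault rates at most $\rho_1,\dots,\rho_n$, with sum $\rho$.

- If $\rho<1/2$, RETRACE converges to $x^*$ with error at most $\exp\!\big(-(1-2\rho-o(1))\,T/(12\sqrt{\kappa\chi})\big)$.
- If $\max_i\rho_i<1/2\le\rho$, a slowed version of RETRACE converges to $x^*$, but no algorithm guarantees a linear rate.
- If $\max_i\rho_i\ge1/2$, no algorithm guarantees convergence to $x^*$.

The positive statements also hold with unreliable links, if the rates of the directed links are included in the sum and the maximum.

Neither threshold depends on the graph or on $\kappa$. The last case also shows that no scheme, including ROAD, can guarantee convergence to $x^*$ when an agent may err arbitrarily in every round.

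## 5 Extensions

### 5.1 Simultaneous Faults

The sum in Corollary 1 appears because the adversary can stagger its attacks. When links are reliable, faults that occur in the same round can be paid for together.

**Theorem 5.** Suppose the links are reliable, and let $K_T$ be the number of rounds up to $T$ in which at least one solver is faulty. For every $\gamma\in(0,1]$ there is an algorithm whose error is at most $\varepsilon\le G/\mu$ as soon as
$$T\ge(2+\gamma)K_T+O\!\Big(\frac{D\sqrt\kappa}{\gamma}\log\frac{n\kappa G}{\mu\varepsilon}\Big).$$

So all agents may err at once, in any fraction of the rounds below $1/2$, and convergence remains exact and linear. This algorithm uses a spanning tree.

### 5.2 Random Faults

**Corollary 2.** Suppose each solver call and each message is faulty with probability at most $p<1/2$, conditionally on all earlier rounds. The faulty values may be adversarial. Then RETRACE with repetition converges to $x^*$ almost surely, with error
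$$\exp\!\Big(-\Omega\Big(\frac{(1-2p)^2\,T}{\sqrt{\kappa\chi}\,\log n}\Big)\Big)\quad\text{for all large }T.$$

### 5.3 Convex Case

**Corollary 3.** In place of Assumption 1, let each $f_i$ be convex and $G$-Lipschitz, with a proximal solver. Suppose $\bar f=\frac1n\sum_if_i$ has a minimizer of norm at most $R$, and let $\varepsilon\le GR$. RETRACE applied to smoothed costs gives $\bar f(\hat x_i^T)-\min\bar f\le\varepsilon$ for all $i$ as soon as
$$T\ge2F_T+O\!\Big(\sqrt\chi\,\frac{GR}{\varepsilon}\log\frac{n\chi GR}{\varepsilon}\Big).$$

Up to the logarithm, this is the $O(1/T)$ rate sought in [1], and it holds for the global objective at each agent's own output.

## 6 Conclusion

Whether unreliable agents can learn the exact optimum depends on how often they err, and the size of the errors is irrelevant. A local test and a local retraction rule reduce the cost of each fault to the optimal two rounds, and this leads to sharp thresholds for exact and for linear convergence.

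The results are theoretical and have some limits. They assume synchronous rounds and reliable memory, and the stacks grow linearly with time. We do not claim that the factor $M$ multiplying persistent small errors is optimal. It remains open whether Theorem 5 can be achieved by a local rule or over unreliable links.

## References

[1] Q. Li, B. Kailkhura, R. Goldhahn, P. Ray, P. K. Varshney. Robust decentralized learning using ADMM with unreliable agents. arXiv:1710.05241.

[2] W. Shi, Q. Ling, K. Yuan, G. Wu, W. Yin. On the linear convergence of the ADMM in decentralized consensus optimization. *IEEE Trans. Signal Process.*, 2014.

[3] J. Eckstein, D. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 1992.

[4] L. Majzoobi, F. Lahouti. Analysis of distributed ADMM algorithm for consensus optimization in presence of error. arXiv:1701.03893.

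[5] L. He, S. P. Karimireddy, M. Jaggi. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545.

[6] R. Gaucher, A. Dieuleveut, H. Hendrikx. Unified breakdown analysis for Byzantine robust gossip. *ICML*, 2025.

[7] B. Turan, C. A. Uribe, H.-T. Wai, M. Alizadeh. Robust distributed optimization with randomly corrupted gradients. arXiv:2106.14956.

[8] M. Stoyanov, C. Webster. Numerical analysis of fixed point algorithms in the presence of hardware faults. *SIAM J. Sci. Comput.*, 2015.

[9] R. Paes Leme, C. Podimata, J. Schneider. Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528.

[10] S. Rajagopalan, L. Schulman. A coding theorem for distributed computation. *STOC*, 1994.

[11] W. Hoza, L. Schulman. The adversarial noise threshold for distributed protocols. arXiv:1412.8097.

[12] O. Fischer, M. Parter. Distributed CONGEST algorithms against mobile adversaries. arXiv:2305.14300.

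[13] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[14] R. Boyer, J S. Moore. MJRTY: a fast majority vote algorithm. In *Automated Reasoning*, 1991.

[15] R. Karp, M. Rabin. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.*, 1987.

[16] E. Munsing, S. Moura. Cybersecurity in distributed and fully-decentralized optimization: distortions, noise injection, and ADMM. arXiv:1805.11194.

[17] R. Nishihara, L. Lessard, B. Recht, A. Packard, M. Jordan. A general analysis of the convergence of ADMM. *ICML*, 2015.

[18] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

[19] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

# Supplementary Materials

For vectors $y,v$ and $g=v-2cy$, expanding the squares gives
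$$\|y-av\|\le b\|v\|\iff\langle Ly-g,\mu y-g\rangle\le0\iff(\mu+L)\langle g,y\rangle\ge\mu L\|y\|^2+\|g\|^2.\tag{7}$$
The last inequality holds when $y$ is a difference of two points and $g$ is the difference of the gradients of $f_i$ at those points [19, Theorem 2.1.12]. Since $\nabla f_i(J_i(v))=v-2cJ_i(v)$, we obtain
$$\|J_i(v)-J_i(v')-a(v-v')\|\le b\|v-v'\|.\tag{8}$$
Also $J_i(\nabla f_i(0))=0$, so $\|J_i(0)\|\le(a+b)G\le\delta_0$.

A *state* is a pair $\xi=(x,\alpha)$ with $\alpha$ in the range of $W$. Write $\|x\|_A^2=\langle x,Ax\rangle$, let $W^\dagger$ be the pseudoinverse, and define
$$v(\xi)=cPx-\alpha,\qquad U(\xi,y)=(y,\alpha+cWy),$$
$$E(\xi)=c\|x\|_P^2+\tfrac1c\|\alpha\|_{W^\dagger}^2,\qquad C(\xi)=\langle\alpha,W^\dagger Px\rangle,\qquad\|\xi\|_*^2=E(\xi)+\theta C(\xi).$$
Since $I\preceq P\preceq2I$ and $W^\dagger\preceq\chi I$, we have
$$\theta|C|\le\theta\sqrt{2\chi}\,\|\alpha\|_{W^\dagger}\|x\|_P\le E/2.$$
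Hence $\|\cdot\|_*$ is a norm, $E/2\le\|\xi\|_*^2\le3E/2$, and $\|x\|\le\sqrt{2/c}\,\|\xi\|_*$.

**Lemma 1.** If $\|y-av(\xi)\|\le b\|v(\xi)\|+\zeta$ with $\zeta\ge0$, then $\|U(\xi,y)\|_*\le q\|\xi\|_*+\sqrt{3c}\,\zeta$.

*Proof.* First let $\zeta=0$. Put $\xi'=(y,\alpha')=U(\xi,y)$ and
$$g=v(\xi)-2cy=-cP(y-x)-\alpha'.$$
By (7), $2\langle g,y\rangle\ge\mu\|y\|^2+\|g\|^2/L$. Expanding $E$ gives
$$E(\xi')-E(\xi)=-2\langle g,y\rangle-c\|y-x\|_P^2-c\|y\|_W^2\le-\mu\|y\|^2-\tfrac1L\|g\|^2-c\|y-x\|_P^2.$$
The projection $\Pi=W^\dagger W$ commutes with $P$, so
$$\begin{aligned}C(\xi')-C(\xi)&=-\tfrac1c\langle\alpha',W^\dagger(g+\alpha')\rangle+c\langle\Pi y,Px\rangle\\&\le-\tfrac1{2c}\|\alpha'\|_{W^\dagger}^2+\tfrac\chi{2c}\|g\|^2+\tfrac{3c}2\|y\|_P^2+\tfrac c2\|y-x\|_P^2.\end{aligned}$$
Our parameters satisfy $\theta\chi/(2c)=1/L$ and $\mu\|y\|^2\ge2\theta c\|y\|_P^2$. Adding $\theta$ times the second estimate to the first gives
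$$\|\xi'\|_*^2-\|\xi\|_*^2\le-\tfrac\theta2E(\xi')\le-\tfrac\theta3\|\xi'\|_*^2.$$
The claim follows from $q^2(1+\theta/3)\ge(1-\theta/4)(1+\theta/3)\ge1$.

For general $\zeta$, write $y=y_0+u$, where $y_0$ satisfies the hypothesis with $\zeta=0$ and $\|u\|\le\zeta$. Then $U(\xi,y)-U(\xi,y_0)=(u,cWu)$. This state has $E=2c\|u\|^2$, so its norm is at most $\sqrt{3c}\,\zeta$. ∎

We next analyze the stacks. Write $(i,k)$ for record $k$ of agent $i$. Every record $(i,0)$ is *sound*. A record $(i,k)$ with $k\ge1$ is sound if $(i,k-1)$ is sound and, for each neighbor $j$, the record $(j,k-1)$ exists, is sound, and satisfies $z_j^{k-1}=z_{ij}^{k-1}$.

Let $s_i$ be the highest sound level of agent $i$. Neighbors satisfy $|s_i-s_j|\le1$. Define
$$\phi_i=2s_i-h_i,\qquad\Phi=\min_i\phi_i.$$
An agent is *exceptional* in a round if it receives an altered message or its test (3) fails. Otherwise it is *regular*.

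**Lemma 2.** In a round with $X$ exceptional agents, $\Phi$ changes by at least $1-2\min\{X,2\}$.

*Proof.* The symbols $s_i,h_i,\phi_i,\Phi$ refer to the start of the round. Apply the agents' actions in two stages. The first consists of all pushes and all deletions of records that were unsound. The second consists of the deletions of records that were sound. A regular agent deletes only under R2, and then its top record is unsound. So only exceptional agents act in the second stage.

*First stage.* Sound records depend only on sound records, so they all stay sound. Hence every agent ends this stage with potential at least $\Phi-1$, and an agent that has yet to act has potential at least $\Phi$. We claim that each regular agent $i$ has potential at least $\Phi+1$.

- Under R1, some neighbor $j$ has $\Phi\le\phi_j\le2(s_i+1)-(h_i+3)=\phi_i-1$.
- Under R2, an unsound record is removed, so the potential increases by at least one.
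- Under R3 or R4, let $h'$ be the new height of $i$. Every neighbor has $h_j\ge h'-1$, and all copies held by $i$ agree with the neighbors' values at the start of the round.
  - If some neighbor has $s_j<s_i$, then $\Phi\le\phi_j\le2(s_i-1)-(h'-1)$. So $2s_i-h'\ge\Phi+1$.
  - Otherwise all neighbors have $s_j\ge s_i$. Then $s_i=h_i$, since a record $(i,s_i+1)$ would be sound. Thus R3 does not apply, and $i$ pushes a sound record. Its potential increases by one.

*Second stage.* Only top records are removed. We claim that if $(i,k+1)$ is sound before this stage, then $(i,k)$ is sound after it. This is clear for $k=0$. For $k\ge1$, the record $(i,k)$ survives because it is not on top. The level-$k$ records of $i$ and its neighbors were sound, so by induction their level-$(k-1)$ records remain sound. This proves the claim.

Thus each sound height drops by at most one. Each potential drops by at most two, and by at most one for an agent that deletes.

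If $X=0$, the second stage is empty and the new minimum is at least $\Phi+1$. If $X=1$, either the second stage is empty or the only exceptional agent acts in it. In both cases the new minimum is at least $\Phi-1$. For any $X$, it is at least $\Phi-3$. ∎

**Lemma 3.** Suppose $A\subseteq\{1,\dots,h_i\}$ contains no conflicting pair and $2|A|-h_i\ge m\ge1$. Then $\|\hat x_i-z_i^k\|\le M\sigma_m$ for some $k\in A$ with $k\ge m$.

*Proof.* Each crossed-out pair contains a level outside $A$. So at least $|A|-(h_i-|A|)\ge m$ levels of $A$ remain, and one of them is some $k\ge m$. The highest remaining level equals $k$ or does not conflict with it. Finally, $\sigma_k\le\sigma_m$. ∎

## A Proof of Theorem 1

Put $\xi^k=(z^k,\alpha^k)$ and $\xi^{-1}=0$. Then $v^k=v(\xi^{k-1})$ and $\xi^k=U(\xi^{k-1},z^k)$ for all $k\ge0$. Let $\Delta_k=\|\xi^k-\xi^{k-1}\|_*$, so that $\Delta_0=0$.

By Minkowski's inequality, the tests (3) imply the same inequality for the stacked vectors, with slack $2\sqrt n\,\delta_{k-1}$. Both $v$ and $U$ are linear. Lemma 1, applied to $\xi^{k-1}-\xi^{k-2}$ and $z^k-z^{k-1}$, therefore gives
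$$\Delta_k\le q\Delta_{k-1}+2\sqrt{3cn}\,\delta_{k-1}.$$
By induction, $\Delta_k\le2\sqrt{3cn}\,\sigma_k/(1-q)$. Multiplying by $\sqrt{2/c}$ proves (4), since $16\sqrt6<40$.

Let $\xi^*$ have blocks $(x^*,-\nabla f_i(x^*))$. It is a state because $\sum_i\nabla f_i(x^*)=0$, and it is a fixed point of the error-free iteration. Suppose iteration $k$ has errors at most $\delta_k$. By (8) and Lemma 1,
$$\|\xi^k-\xi^*\|_*\le q\|\xi^{k-1}-\xi^*\|_*+\sqrt{3cn}\,\delta_k\le q\|\xi^k-\xi^*\|_*+\Delta_k+\sqrt{3cn}\,\delta_k.$$
Hence $\|\xi^k-\xi^*\|_*\le3\sqrt{3cn}\,\sigma_k/(1-q)^2$. This proves (5), since $192\sqrt6<480$. ∎

## B Proof of Theorem 2

Take an algorithm with error at most $\varepsilon$ after $T+2F$ rounds and at most $F$ faults. Let $f$ and $f'$ be instances that give the same answers during its first $T$ rounds when there are no faults.

Let $f^{(j)}$ take its first $j$ costs from $f'$ and the others from $f$. These instances satisfy Assumption 1. By induction on the rounds, they all give the same answers up to round $T$.

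The instances $f^{(j-1)}$ and $f^{(j)}$ differ only at agent $j$. After round $T$, answer this agent according to $f_j$ for $F$ rounds and according to $f_j'$ for $F$ rounds. This execution has at most $F$ faults under either instance, so their minimizers are within $2\varepsilon$. Summing over $j$, the minimizers of $f$ and $f'$ are within $2n\varepsilon$.

Without faults, the agents can therefore run the algorithm for $T$ rounds, share all answers in $D$ more rounds, and output the minimizer of any instance that fits them. The error is at most $2n\varepsilon$. ∎

## C Proof of Theorem 3

For part 1, let $\rho_i\ge1/2$. Take two instances with different minimizers that differ only in $f_i$, and answer according to them in alternate rounds. The execution is admissible for both, and its outputs cannot converge to both minimizers.

For part 2, we build a random instance in stages. All balls are open.

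**Tilting.** Fix a symmetric matrix $H$ with spectrum in $(\mu,L)$ and a unit vector $u$ that is not an eigenvector of $H$. Call an instance *flat on* $B(y,r)$ if its minimizer is $y$ and every cost has Hessian $H$ on that ball.

Fix a smooth function $\psi$ that equals $1$ on $B(0,1/2)$ and has compact support in $B(0,1)$. To *tilt cost $i$ by $w$* is to subtract from it
$$\psi\big((x-y)/r\big)\,\langle nHw,x-y\rangle .$$
This term has Hessian of norm $O(nL\|w\|/r)$. So there is $\eta\in(0,1/4]$, independent of $y$ and $r$, such that tilts with $\|w\|\le\eta r$ preserve $\mu$-strong convexity and $L$-smoothness. The tilted instance is unchanged outside $B(y,r)$ and is flat on $B(y+w,r/4)$.

**Two alternatives.** Let $f^\pm$ be obtained by tilting cost $i$ by $\pm\eta ru$. Put $y^\pm=y\pm\eta ru$ and $B^\pm=B(y^\pm,\beta r)$, where
$$\beta=\min\Big\{\frac14,\ \eta\inf_{\lambda\ge0}\frac{\|u-\lambda(n-1)Hu\|}{1+\lambda L}\Big\}.$$
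The infimum is positive because $n\ge2$ and $u,Hu$ are linearly independent.

No query $(v,\lambda)$ has its answer point in $B^+$ under $f_i^+$ and in $B^-$ under $f_i^-$. Indeed, for $x=y^\pm+\zeta^\pm\in B^\pm$,
$$x+\lambda\nabla f_i^\pm(x)=y+\lambda\nabla f_i(y)\pm\eta r\big(u-\lambda(n-1)Hu\big)+(I+\lambda H)\zeta^\pm.$$
Equating the two expressions would give $\eta\|u-\lambda(n-1)Hu\|<(1+\lambda L)\beta$, a contradiction.

**Schedule.** Stage $p\ge1$ lasts $\ell_p=\lceil e^{\sqrt p}\rceil$ rounds and ends at round $T_p$, with $T_0=0$. Note that $\ell_p/T_p=O(p^{-1/2})$.

Put $\pi_i=\rho_i/\sum_j\rho_j\le2\rho_i$. Assign stage $p$ to an agent that has so far been assigned at most $\pi_iT_{p-1}$ rounds. Such an agent exists because $\sum_i\pi_i=1$. By time $T_p$, each agent $i$ has then been assigned at most $\pi_iT_p+\ell_p$ rounds.

**One stage.** Initially all costs are $\frac12\langle x,Hx\rangle$ and the ball is $B(0,G/(2L))$. Suppose stage $p$ is assigned to agent $i$ and starts from an instance that is flat on $B(y,r)$.

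During the stage, answer each $j\ne i$ according to its current cost. Answer $i$ according to $f_i^+$ if that answer point is outside $B^+$. Otherwise answer according to $f_i^-$, whose answer point is then outside $B^-$. We may assume that every agent queries in every round.

Next choose a uniform sign $\tau$. Place $N_p=2n\ell_pp^2$ disjoint balls of radius $r'=\eta\beta r/N_p$ along a fixed diameter of $B(y^\tau,\eta\beta r)$, and choose one of them, $B'$, uniformly. Starting from $f^\tau$, tilt cost $i$ inside $B^\tau$ so that the minimizer moves to the center of $B'$. The result is flat on $B'$ and starts the next stage.

The balls are nested and their radii decrease at least geometrically. So the costs and their gradients converge uniformly. The limit costs are $\mu$-strongly convex and $L$-smooth. They agree with the initial ones outside the first ball, which gives $\|\nabla f_j(0)\|\le G$.

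The limit minimizer $x^*$ lies in the closure of every $B^\tau$. Applying this to the next stage and using $\eta+\beta\le1/2$, we see that $x^*$ is within $r'/2$ of the center of $B'$.

**The error.** The answer points and outputs of stage $p$ number at most $2n\ell_p$, and they do not depend on that stage's two random choices. So one of them lies in $B'$ with probability at most $p^{-2}$. By Borel–Cantelli, this almost surely happens in only finitely many stages.

In every other stage, all outputs are at distance at least $r'/2$ from $x^*$. We have $\log(1/r')=O(p^{3/2})$, and $p=O(\log^2T)$ for rounds $T$ in stage $p$. This gives the stated bound.

**The fault rates.** Consider a stage with no answer point in $B'$. All answers to agents $j\ne i$ are correct for the limit instance, since later changes to their costs lie in $B'$. The answers given to $i$ according to $f_i^\tau$ are also correct, since they lie outside $B^\tau$.

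So the number of faults is at most the number $Y_p$ of answers given according to $f_i^{-\tau}$. In every stage, $Y_p\in[0,\ell_p]$ has conditional mean $\ell_p/2$ given the earlier stages.

Fix an agent and $\epsilon>0$. By the Azuma–Hoeffding inequality, the sum of $Y_k-\ell_k/2$ over its stages $k\le p$ exceeds $\epsilon T_p$ with probability at most
$$\exp(-2\epsilon^2T_p/\ell_p)=\exp(-\Omega(\sqrt p)).$$
These probabilities are summable, and $T_{p+1}/T_p\to1$. Hence each agent $i$ almost surely has fault rate at most $\pi_i/2\le\rho_i$.

The instance depends only on our random choices. By Fubini's theorem, some fixed choice gives both conclusions almost surely over the algorithm's randomness. ∎

## D Proof of Theorem 4

**Counting faults.** Call an output or record at level $k$ *bad* if $\|z_i^k-J_i(v_i^k)\|>\delta_k$. Record $0$ is not bad. An output at level $k\ge1$ is produced in a round $t\ge k$, where $\delta_t\le\delta_k$. So every bad output is a fault.

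By (8), a failed test involves a bad output, and R4 removes that output permanently. Let $B$ be the number of bad records left in all stacks after round $T$. Then the number of failed tests plus $B$ is at most the number of solver faults.

The sum of $\min\{X,2\}$ over all rounds is therefore at most $F_T-B$. This remains true when $F_T$ is counted as in Remark 2. Initially $\Phi=0$, so Lemma 2 gives, with $m=T-2F_T\ge1$,
$$\Phi\ge m+2B.\tag{9}$$

**Extracting a consistent run.** Keep the sound records and fill all other positions, level by level, as follows. Define $v^k$ by (2), and set
$$z_j^k=z_j^{k-1}+a(v_j^k-v_j^{k-1})\quad\text{for }k>s_j.$$
The new values satisfy (3). Each sound record was computed from correct copies of sound records, and it passed (3) against the record now below it. So we obtain a consistent run that contains all sound records, and Theorem 1 applies to it.

**Decoding.** Let $s=\min_js_j$, so that $s\ge\Phi$. Call a level in $\{1,\dots,s\}$ *clean* if no agent has a bad record there. By (9), there are at least $s-B\ge m$ clean levels. Let $k_0\ge m$ be the highest.

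Fix an agent $i$, and put $r=s_i-s\le D$. Let $A$ consist of the clean levels together with $k_0+1,\dots,k_0+r$. All these levels are sound for $i$, and $|A|\ge s_i-B$. By (9),
$$2|A|-h_i\ge\phi_i-2B\ge m.$$

Use (5) at the clean levels and (4) for the at most $D$ steps above $k_0$. For $k<l$ in $A$, this gives
$$\|z_i^k-z_i^l\|\le\sqrt n\Big(\frac{960}{\theta^2}+\frac{40D}\theta\Big)\sigma_k\le\sqrt n\,(1960\kappa\chi+20D^2)\,\sigma_k\le M\sigma_k.$$
So $A$ contains no conflicting pair. Since $k_0\ge m$, the same estimates give $\|z_i^k-x^*\|\le M\sigma_m$ for every $k\in A$ with $k\ge m$. Lemma 3 now yields $\|\hat x_i^T-x^*\|\le2M\sigma_m$.

In the exact setting, $\sigma_m=q^{m-1}\delta_0$, $\delta_0\le2G/\mu$ and $q\le\exp(-1/(12\sqrt{\kappa\chi}))$. This gives (6). ∎

## E Proof of Theorem 5

Run (2) with $W=I-\frac1n\mathbf 1\mathbf 1^\top$, using the parameters of the complete graph, for which $\chi$ and the diameter equal one. Averages are computed along a fixed shortest-path tree of the actual network.

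Each solver step is replaced by a *vote*. Every agent repeats its query in each round and keeps a candidate and a counter, initially zero. If the counter is zero, the new answer becomes the candidate, with count one. Otherwise the counter goes up by one if the answer equals the candidate, and down by one if not.

The vote closes at the first round in which all counters are at least $Q=\lceil6D/\gamma\rceil$. The agents learn this by flooding, $D$ rounds later, and use the candidates of the closing round. In $2D$ more rounds they share the average of the candidates and the results of the tests (3). If every test passes, all agents push. Otherwise all discard the vote and delete their top record, unless it is record $0$. The output rule is unchanged.

**Duration of a vote.** Give a counter a positive sign if its candidate is correct and a negative sign otherwise. A correct answer raises the signed counter by one, and a wrong answer lowers it by at most one. So after $t$ rounds, of which $k$ are faulty, every signed counter is at least $t-2k$.

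It follows that every vote closes with $t\le Q+2k$. If some final candidate is wrong, then $t\le2k-Q$ and $k\ge Q$.

Let $N_+$ be the number of completed votes with all candidates correct, and $N_-$ the number of other completed votes. Put $m=N_+-N_-$. Adding the durations, including one unfinished vote, and using $N_-\le K_T/Q$, we get
$$T\le mQ+2K_T+3D(m+2N_-)+Q+3D\le(m+1)(Q+3D)+(2+\gamma)K_T.$$

**The error.** A failed test removes at most two votes, at least one of them incorrect. So correct votes outnumber incorrect ones on the stack by at least $m$. The stack extends to a consistent run as in Section D. By (5), the correct levels do not conflict. For $m\ge1$, Lemma 3 and (5) bound the error by $2Mq^{m-1}\delta_0$. Since $Q+3D\le10D/\gamma$, the theorem follows. ∎

## F Proofs of the Corollaries

**Corollary 1.** The first case follows from Theorem 4 with $F_T\le(\rho+o(1))T$. The negative statements are Theorem 3.

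For convergence in the second case, simulate each round of RETRACE by a message phase followed by a solver phase. In the $j$-th phase overall, repeat each operation $j!$ times and use a most frequent result. A solver or link with rate $\rho'<1/2$ commits at most
$$(\rho'+o(1))\sum_{l\le j}l!=(\rho'+o(1))\,j!$$
faults in that phase. This is a strict minority for large $j$. The simulated execution thus has finitely many faults, and Theorem 4 gives convergence. ∎

**Corollary 2.** Use the same simulation with phases of fixed length $r=\lceil2\ln(4n^2)/(1-2p)^2\rceil$. By the Azuma–Hoeffding inequality, each simulated operation is faulty with conditional probability at most $e^{-r(1-2p)^2/2}\le1/(4n^2)$.

There are at most $n^2$ solvers and directed links. By the strong law for bounded martingale differences, the first $t$ simulated rounds almost surely contain at most $(1/4+o(1))t$ faults. Apply Theorem 4 with $t=\lfloor T/(2r)\rfloor$. ∎

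**Corollary 3.** Put $\nu=\varepsilon/(2G^2)$ and $\mu=\varepsilon/(2R^2)$. Let
$$f_i^\nu(x)=\min_y\ f_i(y)+\|x-y\|^2/(2\nu)$$
be the Moreau envelope. It is convex, $G$-Lipschitz and $(1/\nu)$-smooth, and $f_i-\nu G^2/2\le f_i^\nu\le f_i$.

The costs $f_i^\nu+\frac\mu2\|\cdot\|^2$ satisfy Assumption 1 with $\kappa=1+4G^2R^2/\varepsilon^2$. With $\lambda=1/(2c+\mu)$, their solver is
$$J_i(v)=\frac{\nu\lambda v+\lambda\operatorname{prox}_{(\lambda+\nu)f_i}(\lambda v)}{\lambda+\nu},$$
which needs one proximal call.

The minimizer of the smoothed problem is suboptimal for $\bar f$ by at most $\nu G^2/2+\mu R^2/2=\varepsilon/2$. Since $\bar f$ is $G$-Lipschitz, it suffices to approach that minimizer within $\varepsilon/(2G)$. Bound (6) gives the claimed number of rounds. ∎
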